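\documentclass{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathcal{L}_P}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem*{remark}{Remark}

\title{Private Noisy SGD with a Stability Test is \\ Minimax-Optimal without Convex Loss Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

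\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (SGD) estimates the minimizer of a strongly convex population risk at the minimax rate, provided that the loss of every possible record is convex. Non-private SGD needs no such condition, and we show that private estimation does not need it either. For arbitrary smooth $L$-Lipschitz losses with a $\mu$-strongly convex population risk, and any fixed Renyi order, a polynomial-time variant of Noisy SGD has mean squared error of order $\frac{L^2}{\mu^2}(\frac1n+\frac{d}{\epsilon n^2})$. This rate is minimax-optimal and contains neither logarithms nor the condition number $\kappa$. It holds once $n\gtrsim(\kappa+\epsilon\kappa^2)\log^2 n$, however large the dimension $d$ is. The main tool is a randomized test that turns leave-one-out stability on typical datasets into Renyi differential privacy on all datasets.
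\end{abstract}

\section{Introduction}

Many estimation problems ask for the minimizer $\theta^\star$ of a population risk $\LP(\theta):=\E[\ell(\theta,X_1)]$ over a convex set $\Theta\subset\R^d$, given $n$ i.i.d.\ observations. If $\LP$ is $\mu$-strongly convex and the gradients of $\ell$ have norm of order $L$, stochastic gradient descent (SGD) has mean squared error of order $L^2/(\mu^2n)$. The proof uses unbiased gradients and the curvature of $\LP$. The individual loss components $\ell(\cdot,x)$ may be non-convex, as often happens when a loss is debiased by subtracting a correction term. This work asks whether the optimal rate under differential privacy (DP) is equally indifferent to the shape of the components.

For convex components the private rate is well understood. After the empirical bounds of \citet{BST14}, it was attained for smooth losses in linear time by the phased algorithm of \citet{FKT20}. Recently, \citet[Theorem 3.3]{RA26} showed that one pass of plain Noisy SGD suffices. Under $(\alpha,\epsilon)$-Renyi DP, and apart from a term for the initial error, they obtain
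\begin{equation}\label{eq:rate}
\E\big[\norm{\hat\theta-\theta^\star}^2\big]\lesssim\frac{L^2}{\mu^2n}+\frac{\alpha dL^2}{\mu^2\epsilon n^2},
\end{equation}
and they prove this optimal for $\alpha\asymp1$ and $\epsilon\lesssim1$. They need strong convexity only of $\LP$, but every component must be convex and $\nu$-smooth. The reason is privacy. Convexity makes each gradient step non-expansive \citep{HRS16}, and privacy amplification by iteration rests on this property \citep{FMTT18}.

Without convex components, the guarantees we are aware of are weaker than \eqref{eq:rate}. Write $\kappa:=\nu/\mu$. Over the time that SGD needs to contract, the effect of one record can grow exponentially in $\kappa$ on a worst-case dataset, and last-iterate privacy bounds for non-convex losses have to account for such expansion \citep{KR24,CL25}. Methods that privatize every mini-batch gradient avoid this problem, but their population bounds carry powers of $\kappa$ \citep{LGR23}. Methods that privatize gradient differences replace $L$ by $L+\nu\operatorname{diam}(\Theta)$ and lose logarithms \citep{ZTC22,CGT24}. The sharp non-convex rates of \citet{MUABG24} concern the empirical risk and assume a growth condition on it. Finally, transferring curvature from the population to the sample by uniform convergence requires $n\gtrsim d$ \citep{MBM18}. For $\epsilon\asymp1$, this excludes the regime $d\gg n$ in which the privacy term of \eqref{eq:rate} dominates.

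We remove the convexity assumption. For fixed $\alpha$ and $\epsilon\le1$, Theorem \ref{thm:main} gives \eqref{eq:rate} for arbitrary smooth components, in every dimension, as soon as
\[
n\gtrsim(\kappa+\epsilon\kappa^2)\log^2n .
\]
The term $\epsilon\kappa^2$ shrinks with the degree of non-convexity and vanishes for convex components. Moreover, the privacy guarantee needs no assumption on the loss, so a wrong value of $L$ or $\nu$ can only harm accuracy. The generality has two costs. Our bound has one more factor $\alpha$ than \eqref{eq:rate}, and the algorithm uses $O(n^4)$ gradient evaluations. For convex components it can be reduced to a single pass.

The analysis starts from the observation that SGD is leave-one-out stable on \emph{typical} datasets, because the population contracts on average. We release a noisy iterate only after a stability test, in the spirit of propose-test-release \citep{DL09}, subsampling stability \citep{TS13} and the certificates for generalized linear models of \citet{ADT25}. Like the black-box mechanisms of \citet{KL23} and \citet{LRSS25}, the test only considers deletions of records. Those mechanisms search over all deletions up to a given size. Ours inspects a Poisson number of random subsamples, which takes polynomial time and yields an exact Renyi bound with Gaussian noise. We combine it with three known devices: averaging over subsamples \citep{SBW24}, random allocation of records to batches \citep{BKMTT20,FS25}, and stages of geometrically growing length \citep{FKT20}.

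\section{Preliminaries}

Throughout, $\lesssim$ hides universal constants only, logarithms are natural and $n\ge2$.

\subsection{Renyi Differential Privacy}

\begin{definition}{\citep{Mironov17}.}
For $p>1$ and $P\ll Q$, let $H_p(P\|Q):=\int(\frac{dP}{dQ})^p\,dQ$, and let $H_p(P\|Q):=\infty$ otherwise. An algorithm $\mathcal A$ is $(\alpha,\epsilon)$-Renyi DP if $H_\alpha(\mathcal A(x)\|\mathcal A(x'))\le e^{(\alpha-1)\epsilon}$ for all $x,x'\in\mathcal X^n$ that differ in one record.
\end{definition}

We use the following standard facts \citep{vEH14}. The functional $H_p$ is jointly convex and cannot increase under post-processing. The divergence $\frac1{p-1}\log H_p$ is non-decreasing in $p$. For Gaussians,
\begin{equation}\label{eq:gauss}
H_p\big(\mathcal N(a,\sigma^2I_d)\,\|\,\mathcal N(b,\sigma^2I_d)\big)=\exp\Big(\frac{p(p-1)\norm{a-b}^2}{2\sigma^2}\Big).
\end{equation}
From now on $\alpha\ge2$ and $\epsilon\in(0,1]$. Orders below $2$ are covered by monotonicity.

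\subsection{Population Risk Minimization}

Let $\Theta\subset\R^d$ be compact and convex, with diameter $D>0$ and Euclidean projection $\Pi_\Theta$. The components $\ell(\cdot,x)$ are differentiable with jointly measurable gradients, and $\theta^\star$ minimizes $\LP$ over $\Theta$. The next assumption is used for accuracy only.

\begin{assumption}\label{ass:main}
The observations $X_1,\dots,X_n$ are i.i.d.\ and $\LP$ is $\mu$-strongly convex on $\Theta$. Almost surely, $\nabla_\theta\ell(\cdot,X_1)$ is $\nu$-Lipschitz and has norm at most $L/2$ on $\Theta$.
\end{assumption}

Bounded gradients give $\nabla\LP(\theta)=\E[\nabla_\theta\ell(\theta,X_1)]$. Strong convexity and first-order optimality then imply
\begin{equation}\label{eq:basic}
\mu\le\nu,\qquad D\le L/\mu,\qquad \ip{\nabla\LP(\theta)}{\theta-\theta^\star}\ge\mu\norm{\theta-\theta^\star}^2\quad\text{for all }\theta\in\Theta .
\end{equation}
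We measure the departure from convexity by a single number.

\begin{definition}\label{def:omega}
We call $\omega\ge0$ a non-convexity bound if, for all $\theta,\theta'\in\Theta$, the gradient difference $\xi:=\nabla_\theta\ell(\theta,X_1)-\nabla_\theta\ell(\theta',X_1)$ fulfills
\[
\E\big[\norm{\xi}^2\big]\le\nu\,\ip{\E[\xi]}{\theta-\theta'}+\nu\omega\norm{\theta-\theta'}^2 .
\]
\end{definition}

\begin{remark}
This is not an additional assumption. Since $\ip{\E[\xi]}{\theta-\theta'}\ge0$, the choice $\omega=\nu$ is always valid. For convex smooth components, co-coercivity gives $\omega=0$. In between, suppose the components are twice continuously differentiable with $-\omega I_d\preceq\nabla^2_\theta\ell\preceq\nu I_d$. Then $\xi=A(\theta-\theta')$ for a symmetric matrix with $A^2\preceq(\nu-\omega)A+\nu\omega I_d$, so this $\omega$ is valid.
\end{remark}

\subsection{Noisy Stochastic Gradient Descent with a Stability Test}

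Fix a dataset $x$, a stepsize $\eta$ and a starting point $\theta\in\Theta$. For $C\subseteq[n]$, let $h_\theta(C)$ be the endpoint of noiseless SGD on $C$. That is, start at $\theta$ and apply $\vartheta\mapsto\Pi_\Theta(\vartheta-\eta\nabla_\theta\ell(\vartheta,x_i))$ for each $i\in C$ in increasing order. In particular, $h_\theta(\emptyset)=\theta$. Set
\[
p:=2\alpha,\qquad k:=\lceil4\alpha\rceil,\qquad T:=\lceil24\alpha/\epsilon\rceil .
\]

\begin{definition}
Let $\Delta:=\eta L$. A set $C$ is unstable if $\norm{h_\theta(C)-h_\theta(C\setminus\{i\})}>\Delta$ for some $i\in C$. A thinning of $B\subseteq[n]$ keeps each element independently with probability $1/k$. A coloring of $B$ puts each element independently and uniformly into one of $k$ classes.
\end{definition}

Algorithm \ref{alg:step} processes one batch. It returns a noisy average of SGD endpoints or the symbol $\bot$, which means that the batch is skipped.

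\begin{algorithm}[H]
\caption{TestedStep$(\theta,B,\eta)$}\label{alg:step}
\begin{algorithmic}[1]
\STATE $\Delta\gets\eta L$, \quad $\sigma\gets\sqrt p\,\Delta/k$, \quad $R\gets\lceil4pkD^2/\Delta^2\rceil$
\STATE Toss a fair coin. On tails, \textbf{return} $\bot$.
\STATE Draw $\operatorname{Poisson}(R)$ many independent thinnings of $B$. If one is unstable, \textbf{return} $\bot$.
\STATE Draw $R$ fresh independent colorings of $B$. Let $\bar h$ average $h_\theta(C)$ over all $kR$ classes $C$.
\RETURN $\bar h+Z$ with $Z\sim\mathcal N(0,\sigma^2I_d)$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:stage} runs these steps on disjoint random batches. Its random choices stay secret.

\begin{algorithm}[H]
\caption{Stage$(\theta_0,I)$ for a set of records $I\subseteq[n]$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE $m\gets|I|$, \quad $\eta\gets12k/(\mu m)$
\STATE Independently discard each $i\in I$ with probability $1/2$, and otherwise put it into a uniformly random one of the batches $B_1,\dots,B_T$.
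\FOR{$j=1,\dots,T$}
\STATE $Y_j\gets\operatorname{TestedStep}(\theta_{j-1},B_j,\eta)$
\STATE $\theta_j\gets\theta_{j-1}$ if $Y_j=\bot$, and $\theta_j\gets\Pi_\Theta(Y_j)$ otherwise
\ENDFOR
\RETURN $\theta_T$
\end{algorithmic}
\end{algorithm}

\section{Private Parameter Estimation}\label{sec:estimation}

We first show that a stage is private on every dataset. We then show that on i.i.d.\ data the test almost never intervenes, so that a stage contracts like ordinary SGD. All proofs are in Appendix \ref{app:estimation}.

\subsection{Setting up the Analysis}

Let $u(B)$ be the probability that a thinning of $B$ is unstable. Because the number of thinnings is Poisson, the test is passed with probability exactly $e^{-Ru(B)}$. Adding a record $i$ can increase $u$ abruptly, but it can barely decrease it. Indeed, a thinning of $B\cup\{i\}$ omits $i$ with probability $1-1/k$ and is then a thinning of $B$. Hence,
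\begin{equation}\label{eq:monotone}
u(B\cup\{i\})\ge(1-1/k)\,u(B).
\end{equation}
The same quantity $u(B\cup\{i\})$ controls how far record $i$ moves the average $\bar h$. A large move is therefore released only with an exponentially small probability, which compensates for its Gaussian privacy cost \eqref{eq:gauss}. This gives a bound in one direction.

\begin{lemma}\label{lem:step}
Fix any loss, dataset, $\theta\in\Theta$ and $\eta>0$, and let $Q_B$ be the output distribution of Algorithm \ref{alg:step} on the batch $B$. For all $i\notin B$,
\[
H_p(Q_{B\cup\{i\}}\|Q_B)\le e^p .
\]
\end{lemma}

Lemma \ref{lem:step} does not bound the reverse divergence, and its right hand side is not small. The random batches address both issues. Discarding a record with probability $1/2$ bounds the likelihood ratio from below. Hiding the record's batch turns this ratio into an average over $T$ batches, which concentrates around one.

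\begin{lemma}\label{lem:privacy}
For every loss and every $\theta_0\in\Theta$, Algorithm \ref{alg:stage} is $(\alpha,\epsilon)$-Renyi DP.
\end{lemma}

\subsection{Analysis in Expectation}

Two runs of SGD that differ in one record are at distance at most $\Delta/2$ right after that record. Later steps may increase the distance. However, each of them uses a fresh observation, so the first-order change has non-positive mean. Only second-order terms accumulate.

\begin{lemma}\label{lem:stable}
Let Assumption \ref{ass:main} hold with non-convexity bound $\omega$. Let $q\ge1$ and $5q\eta\nu\le1$. For every fixed $\theta\in\Theta$ and $C\subseteq[n]$,
\[
\P(C\text{ is unstable})\le|C|\,4^{-q}\,\big(1+10q^2\eta^2\nu\omega\big)^{|C|-1}.
\]
\end{lemma}

The dimension does not appear, because we only follow finitely many trajectories and never ask for curvature of the empirical risk on all of $\Theta$. A union bound over all tests becomes affordable once a stage has at least
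\begin{equation}\label{eq:m0}
m_0:=\Big\lceil1620\Big(\frac{\alpha\nu}{\mu}+\frac{\epsilon\nu\omega}{\mu^2}\Big)\log n\Big\rceil
\end{equation}
records. We have not optimized the numerical constants.

\begin{lemma}\label{lem:stage}
Let Assumption \ref{ass:main} hold with non-convexity bound $\omega$, fix $\theta_0\in\Theta$ and let $m_0\le m=|I|\le n$. Algorithm \ref{alg:stage} evaluates at most $2m^4$ gradients in expectation, and
\[
\E\big[\norm{\theta_T-\theta^\star}^2\big]\le\frac1{16}\norm{\theta_0-\theta^\star}^2+\frac{L^2}{\mu^2}\Big(\frac{8\alpha}{m}+\frac{7200\,\alpha^2d}{\epsilon m^2}\Big).
\]
\end{lemma}

It remains to choose the stages. For $t\ge1$ let $m_t:=\max\{m_0,\lfloor n2^{-t-1}\rfloor\}$, and let $J\ge0$ be maximal with $m_1+\dots+m_J\le n$. Starting from a fixed $\theta_0\in\Theta$, run Algorithm \ref{alg:stage} on fixed disjoint sets of sizes $m_J,\dots,m_1$, in this order. Each stage starts at the output of the previous one. Let $\hat\theta$ be the last output, with $\hat\theta=\theta_0$ if $J=0$. Our main result is the following.

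\begin{theorem}\label{thm:main}
Let $\alpha\ge2$ and $\epsilon\in(0,1]$. The estimator $\hat\theta$ is $(\alpha,\epsilon)$-Renyi DP for every loss. If Assumption \ref{ass:main} holds and $\omega$ is a non-convexity bound, for instance $\omega=\nu$, then
\[
\E\big[\norm{\hat\theta-\theta^\star}^2\big]\lesssim\norm{\theta_0-\theta^\star}^2\cdot4^{-n/m_0}+\alpha\Big(\frac{L^2}{\mu^2n}+\frac{\alpha dL^2}{\mu^2\epsilon n^2}\Big),
\]
and the expected number of gradient evaluations is at most $2n^4$. The first term can be dropped when $n\ge m_0\log n$.
\end{theorem}

\begin{remark}
In the setting of \citet{RA26}, every component is convex and $\nu$-smooth with gradient norm at most $L/2$. Then $\omega=0$ and $m_0\asymp\alpha\kappa\log n$. Our stepsizes satisfy $\eta\le1/\nu$, so all steps are non-expansive and no set is unstable on any dataset. One may then delete the test and take $R=1$. The proof of Lemma \ref{lem:step} still applies, with $u\equiv0$ and $\bar V=0$, and each record is used for at most one gradient.
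\end{remark}

\subsection{Analysis in Probability}

A standard selection rule gives a deviation bound \citep[see, e.g.,][]{HS16}. For $\delta\in(0,1/2)$, split the data into $g:=\lceil8\log(1/\delta)\rceil$ disjoint parts of size $n':=\lfloor n/g\rfloor$ and compute $\hat\theta$ on each. For each estimate, find the smallest ball around it that contains more than half of the estimates. Let $\tilde\theta$ be an estimate whose ball has the smallest radius.

\begin{theorem}\label{thm:prob}
The estimator $\tilde\theta$ is $(\alpha,\epsilon)$-Renyi DP. Let the assumptions of Theorem \ref{thm:main} hold, and suppose that $n'\ge2$ and $n'\ge m_0\log n'$, where $m_0$ is computed for $n'$. Then, with probability at least $1-\delta$,
\[
\norm{\tilde\theta-\theta^\star}^2\lesssim\alpha\Big(\frac{L^2}{\mu^2n}+\frac{\alpha dL^2}{\mu^2\epsilon n^2}\log(1/\delta)\Big)\log(1/\delta).
\]
\end{theorem}

The dependence of this bound on $\delta$ is the one that \citet[Theorem 3.6]{RA26} obtain for convex components.

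\section{Minimaxity}\label{sec:minimax}

\begin{definition}
For $0<\mu\le\nu$ and $L>0$, let
\[
\mathcal R:=\sup_{\Theta,\ell}\ \inf_M\ \sup_P\ \E\big[\norm{M(X)-\theta^\star}^2\big].
\]
Here, $M$ ranges over $(\alpha,\epsilon)$-Renyi DP estimators and $P$ over the distributions of $X_1$ for which Assumption \ref{ass:main} holds.
\end{definition}

\subsection{Statistical Lower Bound}

The lower bound of \citet[Theorem 4.7]{RA26} concerns generalized linear models with $d\le n\sqrt\epsilon$. To cover larger dimensions, we use the classical fingerprinting bound for bounded means \citep{BUV14}, with the $\chi^2$ change of measure from \citet[Lemma 4.4]{RA26}. This bound is not new, and Appendix \ref{app:minimax} proves it for completeness.

\begin{lemma}\label{lem:lower}
For $\alpha\ge2$ and $\epsilon\in(0,1]$, we have $\mathcal R\gtrsim\frac{L^2}{\mu^2}\min\big\{1,\frac1n+\frac d{\epsilon n^2}\big\}$.
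\end{lemma}

\subsection{Statistical Upper Bound}

The hard instance in Lemma \ref{lem:lower} is an isotropic quadratic. Theorem \ref{thm:main} shows that ill-conditioned problems with non-convex components are no harder, up to constants.

\begin{corollary}\label{cor:minimax}
There is a universal constant $C_0$ with the following property. Fix $\alpha\ge2$. If $\epsilon\in(0,1]$ and $n\ge C_0\big(\alpha\kappa+\min\{\epsilon,d/n\}\,\kappa^2\big)\log^2n$, then, up to factors depending only on $\alpha$,
\[
\mathcal R\asymp\frac{L^2}{\mu^2}\min\Big\{1,\ \frac1n+\frac d{\epsilon n^2}\Big\}.
\]
\end{corollary}

For instance, the corollary covers $\epsilon=1$, $d=n^{3/2}$ and $\kappa=n^{2/5}$ for large $n$. Structured losses can need fewer samples, because $\omega$ may vanish even when the components are not convex.

\begin{example}
Let $\ell_0(\cdot,z)$ be convex and $\nu_0$-smooth on $\R^d$, with gradient norm at most $L_0/2$ and a $\mu$-strongly convex population risk on $\Theta$. Suppose each observation $Z_1$ comes with a weight $W_1$ such that $\E[W_1|Z_1]=1$ and $|W_1|\le w$. The weighted loss $W_1\ell_0(\theta,Z_1)$ has the same population risk, but it is concave whenever $W_1<0$. Co-coercivity of $\ell_0$ gives $\E[\norm{\xi}^2]\le w^2\nu_0\ip{\E[\xi]}{\theta-\theta'}$. Thus, Theorem \ref{thm:main} applies with $L=wL_0$, $\nu=w^2\nu_0$ and $\omega=0$. For the generalized linear models of \citet{RA26} with fixed model constants, $L_0\asymp\sqrt d$, $\nu_0\asymp d$ and $\mu\asymp1$. If $w,\alpha\asymp1$, we obtain the rate $\frac dn+\frac{d^2}{\epsilon n^2}$ under signed weights as soon as $n\gtrsim d\log^2n$.
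\end{example}

We leave open whether the term $\epsilon\kappa^2$ in the sample size and the extra factor $\alpha$ can be removed, and whether linear time is possible for non-convex components.

\begin{thebibliography}{99}\small

\bibitem[Asi et al.(2025)]{ADT25} H. Asi, J. Duchi and K. Talwar. On privately estimating a single parameter. arXiv:2503.17252, 2025.

\bibitem[Balle et al.(2020)]{BKMTT20} B. Balle, P. Kairouz, B. McMahan, O. Thakkar and A. Thakurta. Privacy amplification via random check-ins. \emph{NeurIPS}, 2020.

\bibitem[Bassily et al.(2014)]{BST14} R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. \emph{FOCS}, 2014.

\bibitem[Bun et al.(2014)]{BUV14} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem[Chien and Li(2025)]{CL25} E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. \emph{ICLR}, 2025.

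\bibitem[Choquette-Choo et al.(2024)]{CGT24} C. Choquette-Choo, A. Ganesh and A. Thakurta. Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches. arXiv:2406.02716, 2024.

\bibitem[Dwork and Lei(2009)]{DL09} C. Dwork and J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.

\bibitem[van Erven and Harremo\"es(2014)]{vEH14} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 2014.

\bibitem[Feldman et al.(2020)]{FKT20} V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.

\bibitem[Feldman et al.(2018)]{FMTT18} V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.

\bibitem[Feldman and Shenfeld(2025)]{FS25} V. Feldman and M. Shenfeld. Privacy amplification by random allocation. arXiv:2502.08202, 2025.

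\bibitem[Hardt et al.(2016)]{HRS16} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.

\bibitem[Hsu and Sabato(2016)]{HS16} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.

\bibitem[Kohli and Laskowski(2023)]{KL23} N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. \emph{PoPETs}, 2023.

\bibitem[Kong and Ribero(2024)]{KR24} W. Kong and M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv preprint, 2024.

\bibitem[Linder et al.(2025)]{LRSS25} E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. \emph{STOC}, 2025.

\bibitem[Lowy et al.(2023)]{LGR23} A. Lowy, A. Ghafelebashi and M. Razaviyayn. Private non-convex federated learning without a trusted server. \emph{AISTATS}, 2023.

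\bibitem[Mei et al.(2018)]{MBM18} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 2018.

\bibitem[Menart et al.(2024)]{MUABG24} M. Menart, E. Ullah, R. Arora, R. Bassily and C. Guzm\'an. Differentially private non-convex optimization under the KL condition with optimal rates. \emph{ALT}, 2024.

\bibitem[Mironov(2017)]{Mironov17} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.

\bibitem[Rio(2009)]{Rio09} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 2009.

\bibitem[Roth and Avella Medina(2026)]{RA26} V. Roth and M. Avella Medina. Simple private Noisy SGD is minimax-optimal under population strong convexity. arXiv preprint, November 2026.

\bibitem[Soloff et al.(2024)]{SBW24} J. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{JMLR}, 2024.

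\bibitem[Thakurta and Smith(2013)]{TS13} A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. \emph{COLT}, 2013.

\bibitem[Zhang et al.(2022)]{ZTC22} Q. Zhang, H. Tran and A. Cutkosky. Differentially private online-to-batch for smooth losses. \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:estimation}}\label{app:estimation}

\subsection{Setting up the Analysis}

\subsubsection{Proof of Lemma \ref{lem:step}}

\begin{proof}
We use the subscript $+$ for $B\cup\{i\}$ and $-$ for $B$. The algorithm returns a vector with probability $\pi_\pm=\frac12e^{-Ru_\pm}\in(0,\frac12]$. The colorings are independent of the test, so this vector has the law $G_\pm$ of $\bar h_\pm+Z$, which has a positive density. Therefore,
\begin{equation}\label{eq:split}
H_p(Q_+\|Q_-)=(1-\pi_+)^p(1-\pi_-)^{1-p}+\pi_+^p\pi_-^{1-p}\,H_p(G_+\|G_-).
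\end{equation}
The first summand is at most $2^{p-1}$. By \eqref{eq:monotone} and $k\ge2p$,
\[
(p-1)u_-\le\Big(p-1+\frac{p-1}{k-1}\Big)u_+\le\Big(p-\frac12\Big)u_+ .
\]
It follows that
\begin{equation}\label{eq:accept}
\pi_+^p\pi_-^{1-p}=\tfrac12\exp\big(-R(pu_+-(p-1)u_-)\big)\le\tfrac12e^{-Ru_+/2}.
\end{equation}

To bound $H_p(G_+\|G_-)$, draw $R$ colorings of $B\cup\{i\}$ and obtain the colorings of $B$ by deleting $i$. Let $V_r$ indicate that the class containing $i$ in the $r$-th coloring is unstable, and let $\bar V:=\frac1R\sum_rV_r$. Each of the $k$ classes is distributed as a thinning of $B\cup\{i\}$. Thus, the $V_r$ are i.i.d.\ with $\E[V_r]\le ku_+$ by a union bound. Deleting $i$ changes one class per coloring. Its endpoint moves by at most $\Delta$ if $V_r=0$, and by at most $D$ in any case. Hence, using $\bar V^2\le\bar V$,
\[
\norm{\bar h_+-\bar h_-}^2\le\frac{(\Delta+D\bar V)^2}{k^2}\le\frac{2(\Delta^2+D^2\bar V)}{k^2}.
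\]
Write $A:=pD^2/\Delta^2$, so that $R\ge4kA$. Joint convexity, \eqref{eq:gauss} and $\sigma^2=p\Delta^2/k^2$ yield
\begin{align*}
H_p(G_+\|G_-)&\le\E\Big[\exp\Big(\frac{p(p-1)\norm{\bar h_+-\bar h_-}^2}{2\sigma^2}\Big)\Big]\le e^{p-1}\,\E\big[e^{A\bar V}\big]\\
&\le e^{p-1}\big(1+ku_+(e^{A/R}-1)\big)^R\le e^{p-1}e^{2kAu_+}\le e^{p-1}e^{Ru_+/2}.
\end{align*}
Here, we used $e^y-1\le2y$ for $y\in[0,1]$. The factor $e^{Ru_+/2}$ cancels against \eqref{eq:accept}, so \eqref{eq:split} is at most $2^{p-1}+\frac12e^{p-1}\le e^p$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:privacy}}

\begin{proof}
Let $x,x'$ differ in record $i\in I$. By post-processing, it suffices to consider the transcript $Y=(Y_1,\dots,Y_T)$. By joint convexity, we may fix the allocation of all records other than $i$. Let $B_1,\dots,B_T$ denote the resulting batches without $i$.

Let $\mathbb Q$ be the law of $Y$ when $i$ is discarded. It is the same for $x$ and $x'$. The iterate $\theta_{j-1}$ is a function of $Y_1,\dots,Y_{j-1}$. Putting $x_i$ into batch $j$ therefore changes the conditional law of $Y_j$ given the past and leaves all other conditional laws unchanged. The density of the resulting transcript with respect to $\mathbb Q$ is
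\[
E_j:=\frac{dQ_{B_j\cup\{i\}}}{dQ_{B_j}}(Y_j),
\]
where both distributions use the starting point $\theta_{j-1}$. Under $\mathbb Q$ and conditionally on $Y_1,\dots,Y_{j-1}$, the variable $E_j\ge0$ has mean one. Its conditional $p$-th moment is at most $e^p$ by Lemma \ref{lem:step}. Averaging over the allocation of $i$, the transcript on $x$ has density
\[
\Lambda:=\frac12+\frac1{2T}\sum_{j=1}^TE_j
\]
with respect to $\mathbb Q$. Define $\Lambda'$ in the same way for $x'$. Since $p=2\alpha$, Cauchy--Schwarz and Lemma \ref{lem:moments} give
\[
\E_{\mathbb Q}\big[\Lambda^\alpha(\Lambda')^{1-\alpha}\big]\le\sqrt{\E_{\mathbb Q}[\Lambda^p]\;\E_{\mathbb Q}[(\Lambda')^{2-p}]}\le e^{3p^2/T}=e^{12\alpha^2/T}\le e^{\alpha\epsilon/2}\le e^{(\alpha-1)\epsilon}.
\]
The left hand side is $H_\alpha$ between the two laws of the transcript.
\end{proof}

\subsection{Analysis in Expectation}

\subsubsection{Proof of Lemma \ref{lem:stable}}

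\begin{proof}
Fix $i\in C$ and compare the runs on $C$ and on $C\setminus\{i\}$. They agree before record $i$, and right after it their distance is at most $\eta L/2=\Delta/2$.

Consider a later step and condition on all earlier observations. Let $v$ be the current difference of the two iterates. If $v=0$, the runs agree from then on, so suppose $v\ne0$. Let $\xi$ be the difference of the two gradients on the new observation. Since $\Pi_\Theta$ is non-expansive, the next difference $v^+$ satisfies $\norm{v^+}^2\le\norm{v-\eta\xi}^2=(1+y)\norm v^2$, where
\[
y:=-\frac{2\eta\ip v\xi}{\norm v^2}+z^2\qquad\text{and}\qquad z:=\frac{\eta\norm\xi}{\norm v}\le\eta\nu\le\frac1{5q}.
\]
We have $|y|\le3z$ and thus $q|y|\le1$. Consequently,
\[
(1+y)^q\le e^{qy}\le1+qy+q^2y^2\le1-\frac{2q\eta\ip v\xi}{\norm v^2}+10q^2z^2 .
\]
The new observation is independent of both iterates. Hence, $b:=\eta\ip v{\E[\xi]}/\norm v^2$ is non-negative by convexity of $\LP$, and Definition \ref{def:omega} gives $\E[z^2]\le\eta\nu b+\eta^2\nu\omega$. It follows that
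\[
\E[(1+y)^q]\le1-2qb\,(1-5q\eta\nu)+10q^2\eta^2\nu\omega\le1+10q^2\eta^2\nu\omega .
\]
There are at most $|C|-1$ such steps, so
\[
\E\big[\norm{h_\theta(C)-h_\theta(C\setminus\{i\})}^{2q}\big]\le(\Delta/2)^{2q}\big(1+10q^2\eta^2\nu\omega\big)^{|C|-1}.
\]
Markov's inequality and a union bound over $i\in C$ finish the proof.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:stage}}

\begin{proof}
Set $q:=4\log n\ge1$ and $c:=10q^2\eta^2\nu\omega$. We have $k\le\frac92\alpha$ and $k/T\le\frac3{16}\epsilon$. Together with $\eta=12k/(\mu m)$ and $m\ge m_0$, this gives
\begin{equation}\label{eq:params}
5q\eta\nu\le\frac{270\,q\alpha\nu}{\mu m}\le1
\qquad\text{and}\qquad
\frac{mc}{2Tk}=\frac{720\,q^2k\nu\omega}{\mu^2mT}\le\frac{135\,q^2\epsilon\nu\omega}{\mu^2m}\le\frac q3 .
\end{equation}
In particular, $2\eta\mu\le1$. By \eqref{eq:basic}, $D/\Delta\le m/(12k)$, and therefore $R\le1+m^2/72\le m^2$. A coloring of $B_j$ costs $|B_j|$ gradients, and testing a thinning costs at most $|B_j|^2$. The expected total is thus at most $R(m+m^2)\le2m^4$.

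Consider a \emph{reference process} that draws and examines the thinnings in every batch but ignores the verdict, so that only the coin can produce $\bot$. Driven by the same randomness, it agrees with Algorithm \ref{alg:stage} unless it meets an unstable thinning. In Steps 1 and 2, $\theta_j$ denotes the iterates of the reference process. Conditionally on the allocation and the coins, $\theta_{j-1}$ is independent of the observations in $B_j$, because the batches are disjoint.

\emph{Step 1: error of the reference process.} Let $a:=\eta L^2/(8\mu)$. By \eqref{eq:basic}, one SGD step from a point $\vartheta$ on a fresh observation gives a point $\vartheta^+$ with
\[
\E\big[\norm{\vartheta^+-\theta^\star}^2\big]\le(1-2\eta\mu)\norm{\vartheta-\theta^\star}^2+\frac{\eta^2L^2}4=a+(1-2\eta\mu)\big(\norm{\vartheta-\theta^\star}^2-a\big).
\]
For fixed $\theta$ and $C$, iterating gives
\[
\E\big[\norm{h_\theta(C)-\theta^\star}^2\big]\le a+(1-2\eta\mu)^{|C|}\big(\norm{\theta-\theta^\star}^2-a\big).
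\]
Each color class of $B_j$ is a thinning. For a thinning, $\E[(1-2\eta\mu)^{|C|}]=\gamma^{|B_j|}$ with $\gamma:=1-2\eta\mu/k=1-24/m$.

Let $e_j$ be the expectation of $\norm{\theta_j-\theta^\star}^2$ given the allocation and the coins. On tails, $e_j=e_{j-1}$. On heads, convexity of the squared norm, independence of $Z$ and non-expansiveness of $\Pi_\Theta$ yield
\[
e_j-a\le\gamma^{|B_j|}(e_{j-1}-a)+d\sigma^2 .
\]
Thus, $e_T\le\gamma^Ne_0+a+Td\sigma^2$, where $N$ counts the records in batches with heads. Given the number $K\sim\operatorname{Bin}(T,\frac12)$ of heads, $N\sim\operatorname{Bin}(m,\frac K{2T})$. Using $T\ge48$ and $e^{-y}\le1-y/2$ on $[0,1]$,
\[
\E[\gamma^N]=\E\Big[\Big(1-\frac{12K}{mT}\Big)^m\Big]\le\E\big[e^{-12K/T}\big]=\Big(\frac{1+e^{-12/T}}2\Big)^T\le e^{-3}\le\frac1{16}.
\]
Since $T\le25\alpha/\epsilon$, the other two terms satisfy
\[
a=\frac{3kL^2}{2\mu^2m}\le\frac{7\alpha L^2}{\mu^2m}
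\qquad\text{and}\qquad
Td\sigma^2=\frac{144\,pTdL^2}{\mu^2m^2}\le\frac{7200\,\alpha^2dL^2}{\mu^2\epsilon m^2}.
\]

\emph{Step 2: the test rarely intervenes.} Averaged over the allocation, a thinning of $B_j$ has size $W\sim\operatorname{Bin}(m,\frac1{2Tk})$. Each batch draws $R$ thinnings on average. We apply Lemma \ref{lem:stable} conditionally on the allocation, the coins, the thinning and $\theta_{j-1}$. The expected number of unstable thinnings in the reference process is then at most
\[
TR\,4^{-q}\,\E\big[W(1+c)^{W-1}\big]=\frac{Rm}{2k}\,4^{-q}\Big(1+\frac c{2Tk}\Big)^{m-1}\le m^3\,4^{-q}e^{q/3}\le m^3e^{-q}\le\frac1m .
\]
Here, we used \eqref{eq:params}, $\log4\ge4/3$ and $e^{-q}=n^{-4}$. So the two processes differ with probability at most $1/m$. This adds at most $D^2/m\le L^2/(\mu^2m)$ to the bound from Step 1, which proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

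\begin{proof}
A record belongs to at most one stage. Changing it affects only the conditional law of that stage's output given the earlier outputs. Lemma \ref{lem:privacy} holds for every starting point, so the whole sequence of stage outputs is $(\alpha,\epsilon)$-Renyi DP.

For accuracy, the starting point of a stage is independent of that stage's observations. We may therefore apply Lemma \ref{lem:stage} conditionally and unroll the recursion:
\[
\E\big[\norm{\hat\theta-\theta^\star}^2\big]\le16^{-J}\norm{\theta_0-\theta^\star}^2+\frac{L^2}{\mu^2}\sum_{t=1}^J16^{1-t}\Big(\frac{8\alpha}{m_t}+\frac{7200\,\alpha^2d}{\epsilon m_t^2}\Big).
\]
As $\max\{1,\lfloor y\rfloor\}\ge y/2$, we have $m_t\ge n2^{-t-2}$. The sum is thus dominated by a geometric series and is $\lesssim\alpha/n+\alpha^2d/(\epsilon n^2)$. Maximality of $J$ gives
\[
n<\sum_{t=1}^{J+1}m_t\le(J+1)m_0+\frac n2,
\]
so $16^{-J}\le16\cdot4^{-n/m_0}$. If $n\ge m_0\log n$, then $4^{-n/m_0}\le1/n$. In this case the first term is $\lesssim L^2/(\mu^2n)$ by \eqref{eq:basic}. Finally, the expected number of gradient evaluations is at most $2\sum_{t=1}^Jm_t^4\le2n^4$.
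\end{proof}

\subsection{Analysis in Probability}

\subsubsection{Proof of Theorem \ref{thm:prob}}

\begin{proof}
The parts are disjoint and the selection is post-processing, which gives privacy. Let $r^2$ be the bound of Theorem \ref{thm:main} for sample size $n'$, including its constant. By Markov's inequality, each of the $g$ independent estimates is within $2r$ of $\theta^\star$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are that close with probability at least $1-e^{-g/8}\ge1-\delta$.

On this event, some estimate has a ball of radius at most $4r$, and hence so does $\tilde\theta$. The ball around $\tilde\theta$ contains more than half of the estimates, so it contains one within $2r$ of $\theta^\star$. Therefore, $\norm{\tilde\theta-\theta^\star}\le6r$. The statement follows from $n'\gtrsim n/\log(1/\delta)$.
\end{proof}\section{Proofs of Section \ref{sec:minimax}}\label{app:minimax}

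\subsection{Statistical Lower Bound}

\subsubsection{Proof of Lemma \ref{lem:lower}}

\begin{proof}
Let $\Theta$ be the centered ball of radius $r:=L/(4\mu)$. For $x\in\{-1,1\}^d$, let $\ell(\theta,x):=\frac\mu2\norm{\theta-rx/\sqrt d}^2$. Assumption \ref{ass:main} then holds for every distribution. Draw $U$ uniformly from $[-1,1]^d$. Given $U$, let the $X_i$ be i.i.d.\ with independent coordinates and mean $U$, so that $\theta^\star=rU/\sqrt d$. It suffices to bound the Bayes risk $\mathcal E:=\E[\norm{M(X)-U}^2]$ of a private estimator $M$ of $U$ from below.

The Beta posterior has mean $\bar U=\frac1{n+2}\sum_iX_i$ and expected variance $\frac2{3(n+2)}$ per coordinate. Hence, $\mathcal E\ge\frac{2d}{3(n+2)}$.

Next, suppose that $\mathcal E\le d/12$. We have $\E[\ip{M(X)}{\bar U}]=\E[\ip{M(X)}U]$, $\E[\ip U{X_i-U}]=0$ and $\E[\norm U^2]=d/3$. With Cauchy--Schwarz, these identities give
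\[
\sum_{i=1}^n\E\big[\ip{M(X)-U}{X_i-U}\big]=2\,\E\big[\ip{M(X)}U\big]\ge\frac{2d}3-2\sqrt{\frac{\mathcal Ed}3}\ge\frac d3 .
\]
Let $X^{(i)}$ be $X$ with $X_i$ replaced by a copy that is independent given $U$. The variable $\ip{M(X^{(i)})-U}{X_i-U}$ has mean zero and second moment at most $\mathcal E$. As $\alpha\ge2$, the $\chi^2$-divergence between the outputs on neighboring datasets is $H_2-1\le e^\epsilon-1\le2\epsilon$. A change of measure and Cauchy--Schwarz therefore bound each summand above by $\sqrt{2\epsilon\mathcal E}$. Thus, $\mathcal E\ge d^2/(18\epsilon n^2)$ in this case. Altogether,
\[
\mathcal R\ge\frac{L^2}{16\mu^2}\max\Big\{\frac2{3(n+2)},\ \min\Big\{\frac1{12},\frac d{18\epsilon n^2}\Big\}\Big\}.\qedhere
\]
\end{proof}

\subsection{Statistical Upper Bound}

\subsubsection{Proof of Corollary \ref{cor:minimax}}

\begin{proof}
The lower bound is Lemma \ref{lem:lower}. For the upper bound, apply Theorem \ref{thm:main} with $\omega=\nu$ and the privacy level $\epsilon':=\min\{\epsilon,d/n\}\le\epsilon$. For $C_0=1621$, the assumption implies $n\ge m_0\log n$. Moreover, $\frac d{\epsilon'n^2}\le\frac d{\epsilon n^2}+\frac1n$. Finally, $\hat\theta\in\Theta$, so its squared error never exceeds $L^2/\mu^2$ by \eqref{eq:basic}.
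\end{proof}

\section{Auxiliary Results}

\begin{lemma}{\citep[Proposition 2.1]{Rio09}.}\label{lem:rio}
Let $p\ge2$ and let $U,V\in L^p$ be real random variables with $\E[V|U]=0$. Then $\|U+V\|_{L^p}^2\le\|U\|_{L^p}^2+(p-1)\|V\|_{L^p}^2$.
\end{lemma}

\begin{lemma}\label{lem:moments}
Let $p\ge4$, and let $E_1,\dots,E_T\ge0$ be adapted to a filtration $(\mathcal F_j)$ with $\E[E_j|\mathcal F_{j-1}]=1$ and $\E[E_j^p|\mathcal F_{j-1}]\le e^p$. Then $\Lambda:=\frac12+\frac1{2T}\sum_{j=1}^TE_j$ fulfills
\[
\E[\Lambda^p]\le e^{2p^2/T}\qquad\text{and}\qquad\E[\Lambda^{2-p}]\le e^{4p^2/T}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda=1+S$, where $S:=\frac1{2T}\sum_j(E_j-1)\ge-\frac12$ is a sum of martingale differences. Since $\|E_j-1\|_{L^p}\le e+1\le4$, repeated use of Lemma \ref{lem:rio} gives $\|\Lambda\|_{L^p}^2\le1+4p/T$. This implies the first bound.

For the second bound, Jensen's inequality gives $\E[E_j^2|\mathcal F_{j-1}]\le e^2\le8$, so $\E[S^2]\le2/T$. For $s\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ on $[0,\infty)$ yields
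\[
\E\big[e^{-s(E_j-1)}\,\big|\,\mathcal F_{j-1}\big]\le e^s(1-s+4s^2)\le e^{4s^2}.
\]
Taking $s=p/T$ and iterating, we get $\E[e^{-2pS}]\le e^{4p^2/T}$.

On $[-\frac12,\infty)$, the function $f(y):=(1+y)^{2-p}$ satisfies $f''(y)\le p^2(1+y)^{-p}\le p^2(1+e^{-2py})$. The last step uses $\log(1+y)\ge2y$ on $[-\frac12,0]$. Integrating twice from zero gives
\[
f(y)\le1+(2-p)y+\frac{p^2y^2}2+\frac{e^{-2py}-1+2py}4 .
\]
As $\E[S]=0$, we conclude that
\[
\E[\Lambda^{2-p}]\le1+\frac{p^2}T+\frac{e^{4p^2/T}-1}4\le e^{4p^2/T}.\qedhere
\]
\end{proof}

\end{document}
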